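\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tJ}{\widetilde J}
\newcommand{\hJ}{\widehat J}
\newcommand{\C}{\mathcal C}
\newcommand{\Var}{\operatorname{Var}}
\title{Sharp Agreement Guarantees for Label-Free\\Knowledge to Prompt Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Knowledge-to-Prompt (K2P) refines a prompt on $n_s$ reused search questions
and then chooses among $K$ archived prompts on $n_v$ reserved questions.
Its guarantee, due to Zhang, Lu, Zhong and Ma, has an optimization term, a
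search-optimism term controlled through the size of the prompt space, and a
selection term $\sqrt{\log K/(2n_v)}$. We sharpen this guarantee without
changing the algorithm. For independent, identically distributed questions
and $n_v\ge2n_s$, the selection term can be replaced by $O(\log K/n_v)$, at
the cost of a constant factor on the other terms and with no margin
condition. Our inequality has no analogue at $n_v=n_s$. We also remove all
dependence on the size of the prompt space. Matching lower bounds then
determine the worst-case agreement deficit up to universal constants, jointly
in the sample sizes, bank size, batch size, number of revisions, progress
parameters, and best attainable agreement. Finally, the worst-case optimism of
$t$ revisions of one initial prompt is asymptotically $\sqrt{t/(2\pi n_s)}$,
strictly below the bound obtained by counting decision histories.
\end{abstract}

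\section{Introduction}

A frozen student model can acquire a teacher's way of solving a task through
a written instruction. K2P \citep{k2p} finds such an instruction without
labels. It starts from $M$ candidates, makes up to $R$ revisions, and scores
each prompt by how often the student's answer agrees with the teacher's. The
main theorem of \citet{k2p} bounds the expected agreement deficit of the
deployed prompt by
\begin{equation}
Q_R=B_R+\Gamma_s+\sqrt{\frac{\log K}{2n_v}}.
\label{eq:source}
\end{equation}
Here $B_R$ bounds the empirical deficit left after refinement, and $\Gamma_s$
is the optimism of the final search score.

Two questions remain. First, the general estimate given for $\Gamma_s$ is
$\sqrt{\log|\Pi|/(2n_s)}$, where $\Pi$ contains every admissible text. This
is vacuous for long prompts. Counting the teacher's possible inputs does not
repair it, because the teacher reads entire search cases, chosen according to
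the current prompt's failures. Second, the last term of
Equation~\eqref{eq:source} is the optimal bound for maximizing a held-out
score over an arbitrary list. It keeps $Q_R$ above order $n_v^{-1/2}$ however
well the search goes.

We show that the two stages should be analyzed together. If search comes close
to the empirical optimum with little optimism, then $\Pi$ cannot overfit a
sample of size $n_s$ by much. A larger reserved sample is harder still to
overfit. Making this comparison quantitative removes the square root from the
selection term. We then bound the optimism directly from K2P's feedback rule
and prove that the result cannot be improved. Our contributions are:

\begin{enumerate}
\item \textbf{Fast reserved selection without a margin condition.}
For i.i.d.\ questions and $n_v\ge2n_s$, the deficit is at most
$9(B_R+\Gamma_s)+96\log K/n_v$, for any proposal process. The underlying
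inequality holds at every ratio $n_v/n_s>1$ and fails at ratio one.
\item \textbf{The worst-case deficit of K2P.}
We give an explicit bound that does not involve $|\Pi|$, and a lower bound of
the same order. Under geometric progress at rate $\kappa$, the search
contributes $\sqrt{\log(\kappa n_s)/(\kappa n_s)}$ in general and
$\log(\kappa n_s)/(\kappa n_s)$ when perfect agreement is attainable. The
logarithms are necessary.
\item \textbf{The exact constant for search optimism.}
As $n_s\to\infty$, each accept-or-reject decision contributes $1/\pi$ to the
complexity term, where counting arguments charge $\log2$. The value $1/\pi$
is attained.
\end{enumerate}

\section{Related Work}

\textbf{Adaptive reuse of evaluation data.}
The closest work is \citet{k2p}, whose algorithm and progress condition we
keep. Bounding optimism by the number or entropy of possible transcripts is
due to \citet{dwork}, \citet{ladder}, and \citet{russo}. Recent analyses of
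self-improving systems apply this idea to histories of accept bits
\citep{bertran,reuse,tame} or to finite feedback summaries \citep{verse}. We
use the same count for K2P's decisions. These bounds do not cover the
disclosure of whole cases, and Theorem~\ref{thm:constant} improves the
counting constant for score comparisons even when no case is disclosed.

\textbf{Disclosed examples.}
Sample compression handles predictors built from $k$ observed examples. For
stable schemes, \citet{hk} obtain a generalization gap of order $\sqrt{k/n}$,
and \citet{ck} allow side information. \citet{cg} obtain bounds in which $k$
enters linearly, with logarithmic factors in the deviation term.
Lemma~\ref{lem:tests} is a tool of this kind for sequential feedback; the
idea of a linear cost is not ours. Our lower bounds use a classical block
construction \citep{dl}. The new difficulty is to keep every archived prompt
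poor while making the required progress in every slot.

\textbf{Finite-sample selection.}
Fast rates for hold-out selection usually require a relation between variance
and excess risk \citep{bm}. Proposition~\ref{prop:selection} uses instead the
bias of the empirical optimum at a smaller sample size. That this bias
decreases with the sample size is classical \citep{mak}. Our proof combines
the log-sum-exp smoothing used for Gaussian comparison by \citet{chatterjee}
with a shifted empirical process, as in \citet{lecue} and \citet{offset}. We
are not aware of an earlier form of the resulting inequality. The factor
$2/\pi$ behind Theorem~\ref{thm:constant} is familiar from one-bit mean
estimation \citep{kipnis}.

\section{Problem Setup}

Fix the teacher, the student, their decoding policies, and a nonempty
countable set $\Pi$ of prompts.

\textbf{Records and agreement.}
A \emph{record} $Z$ with law $P$ contains a question, the teacher's solution,
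and the response that the student would give under each prompt. Let
$\widetilde c(p,Z)\in\{0,1\}$ indicate that the two final answers are valid
and agree under prompt $p$. Put
\[
\tJ(p)=\E\,\widetilde c(p,Z),\qquad \tJ_\Pi^*=\sup_{p\in\Pi}\tJ(p).
\]
Write $J(p)$ and $J_\Pi^*$ for the corresponding true accuracies.

\textbf{Search and reserved scores.}
The averages of $\widetilde c(p,\cdot)$ over the search records
$Z_1,\dots,Z_{n_s}$ and over the $n_v$ reserved records are $\hJ_s(p)$ and
$\hJ_v(p)$. Let $\hJ_{\Pi,s}^*=\sup_{p\in\Pi}\hJ_s(p)$. The variable $\zeta$
collects the source data and all other randomness used in generating prompts.
Logarithms are natural, and $[x]_+=\max\{x,0\}$.

\section{K2P: Construction and Feedback}

\subsection{Synthesis, Refinement, and Reserved Selection}

The teacher first writes a bank of $M\ge1$ prompts. The one with the highest
search score is the initial parent $p_0$. In slot $t=1,\dots,R$, the teacher
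reads the parent and a batch of at most $b\ge1$ search cases, and proposes
$q_t\in\Pi$. Then $p_t=q_t$ if $\hJ_s(q_t)>\hJ_s(p_{t-1})$, and $p_t=p_{t-1}$
otherwise. A failed or skipped slot is recorded as $q_t=p_{t-1}$. The archive
$\C$ consists of the bank and all proposals. The deployed prompt $p_S^*$
maximizes $\hJ_v$ over $\C$. Ties go to the earliest candidate.

\subsection{Information Available to the Teacher}
\label{sec:feedback}

K2P sorts eligible cases into four categories: new disagreements, previously
shown disagreements, new agreements, and previously shown agreements. It
orders each category by a hash and takes the first $b$ cases that fit in the
context. The teacher is not shown numerical scores.

Our analysis covers a larger class of rules. A \emph{test} names an
undisclosed search record $i$ and a measurable set $B$. If $Z_i\in B$, it
discloses all of $Z_i$. Otherwise it returns only ``no.'' The \emph{visible
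history} consists of $\zeta$, the position of $p_0$ in the bank, the past
acceptance decisions, and the past test outcomes.

\begin{description}
\item[(F) Case feedback.] The bank is a function of $\zeta$. Each slot makes
a bounded number of tests and discloses at most $b$ records. Every test and
every proposal is a measurable function of the visible history. These rules
and limits apply to every sequence of decisions.
\end{description}

K2P satisfies (F). Run through categories, hash values, and indices $i$ in
lexicographic order. At each step, test whether record $i$ is eligible, has
that category and hash value, and fits in the remaining context. For a
disclosed record the answer is already known. Stop when the batch is full.

\section{Theoretical Analysis}

\paragraph{Sampling and progress conditions.}
Let $d_t=\hJ_{\Pi,s}^*-\hJ_s(p_t)$ and $G_t=d_{t-1}-d_t\ge0$.

\begin{description}
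\item[(B) Baseline conditions.] Construction and selection complete almost
surely, and $|\C|\le K$ for a deterministic $K\le M+R$. For each fixed $p$,
$\E\hJ_s(p)=\tJ(p)$. The reserved records are independent of one another and
of construction, and each has mean agreement $\tJ(p)$ under $p$. For
deterministic $\kappa\in(0,1]$ and $\varepsilon_t\ge0$,
\begin{equation}
\E G_t\ge\kappa\,\E d_{t-1}-\varepsilon_t,\qquad 1\le t\le R.
\label{eq:progress}
\end{equation}
\item[(I) Common sampling law.] The search and reserved records are i.i.d.\
with law $P$ and independent of $\zeta$.
\end{description}

Condition (B) is the hypothesis under which \citet{k2p} prove
Equation~\eqref{eq:source}. Their estimate $\sqrt{\log|\Pi|/(2n_s)}$ also
requires independent search records. Condition (I) asks in addition for a
common law.

\paragraph{Optimization and optimism along the trajectory.}
Take any $D\in[\E d_0,1]$ and any $\ell\in[1-\tJ_\Pi^*,1]$. The choice
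$D=\ell=1$ is always allowed. Define
\begin{gather*}
\beta_0=D,\qquad
\beta_t=\min\{\beta_{t-1},(1-\kappa)\beta_{t-1}+\varepsilon_t\},\\
\Gamma_t=\bigl[\E\{\hJ_s(p_t)-\tJ(p_t)\}\bigr]_+,\qquad
A_R=\min_{0\le t\le R}(\beta_t+\Gamma_t).
\end{gather*}
Equation~\eqref{eq:source} uses $D=\E d_0$, $\Gamma_s=\Gamma_R$, and
$B_R=\min\{D,(1-\kappa)^RD+\sum_t(1-\kappa)^{R-t}\varepsilon_t\}$. Since
$\beta_R\le B_R$, this choice gives $A_R\le B_R+\Gamma_s$. Our explicit rate is
\begin{equation}
\Phi=\min_{0\le t\le R}(\beta_t+\phi_t),\qquad
\phi_t=\sqrt{\frac{\ell(\log M+t)}{n_s}}+\frac{\log M+bt}{n_s}.
\label{eq:phi}
\end{equation}

\begin{theorem}[Sharpened agreement guarantee]
\label{thm:main}
Assume \textup{(B)}, and let $\Delta=\E[\tJ_\Pi^*-\tJ(p_S^*)]$.
\begin{enumerate}
\item[(a)] $\Delta\le A_R+\sqrt{\log K/(2n_v)}$.
\item[(b)] If \textup{(I)} holds and $n_v>n_s$, then, with
$\tau=\max\{2,n_v/(n_v-n_s)\}$,
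\[
\Delta\le(1+4\tau)A_R+48\tau\,\frac{\log K}{n_v}.
\]
\item[(c)] If \textup{(I)} and \textup{(F)} hold, then $A_R\le6\Phi$, and for
every $t\le R$,
\[
\Gamma_t\le\sqrt{\frac{\log M+t\log2}{2n_s}}+\frac{2bt}{n_s}.
\]
\end{enumerate}
In particular, under all three conditions and $n_v\ge2n_s$,
\begin{equation}
\Delta\le\underbrace{54\,\Phi}_{\text{optimization and search}}
+\underbrace{96\,\frac{\log K}{n_v}}_{\text{reserved selection}}.
\label{eq:main}
\end{equation}
\end{theorem}

Part (a) is the argument of \citet{k2p} applied to the best parent rather
than the last. It ensures that the theorem is never weaker than
Equation~\eqref{eq:source}. Part (c) replays the construction with each of
the $M2^t$ decision histories fixed in advance. A supermartingale accounts
for the records that the feedback rule passes over.
Appendices~\ref{app:tests} and~\ref{app:main} give the proofs.

\paragraph{Comparing two sample sizes.}
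Part (b) rests on the following inequality, which applies to any finite
selection problem.

\begin{proposition}[Selection loss from bias at a smaller sample size]
\label{prop:selection}
Let $c_1,c_2,\dots$ be i.i.d.\ vectors in $[0,1]^K$ with mean $v$. Let
$\bar c_j$ be the average of the first $j$ vectors, and put $v^*=\max_pv(p)$.
If $\hat p$ maximizes $\bar c_N$, then for every $1\le m<N$,
\[
v^*-\E v(\hat p)\le\frac{4N}{N-m}
\left\{\E\max_p\bar c_m(p)-v^*+\frac{4\log K}{m}\right\}.
\]
\end{proposition}

For Gaussian scores, using fewer observations is the same as magnifying the
noise. Appendix~\ref{app:selection} proves a one-sided version of this fact
for bounded scores, at an additive cost of $4\log K/m$. In K2P, the expected
bias in braces is at most $A_R$ whenever $m\ge n_s$.

\paragraph{From agreement to accuracy.}
We use the discrimination condition of \citet{k2p}: for some $\gamma>0$ and
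$\omega\ge0$,
\[
\gamma[J_\Pi^*-J(p)]\le\tJ_\Pi^*-\tJ(p)+\omega\qquad\text{for all }p\in\Pi.
\]
Evaluating it at $p_S^*$ and taking expectations gives the following.

\begin{corollary}[Accuracy guarantee]
Under the discrimination condition and the hypotheses of
Equation~\eqref{eq:main},
\[
\E[J_\Pi^*-J(p_S^*)]\le
\min\left\{1,\frac{54\Phi+96\log K/n_v+\omega}{\gamma}\right\}.
\]
\end{corollary}

\paragraph{Resource conditions and scope.}
Fix $M$ and $b$. Suppose that $D=1$, $\varepsilon_t=0$, $\kappa\le1/2$,
$\kappa n_s\ge3$, and $R\ge\kappa^{-1}\log(\kappa n_s)$. Then
(Appendix~\ref{app:main})
\begin{equation}
\Phi\asymp\sqrt{\frac{\ell\log(\kappa n_s)}{\kappa n_s}}
+\frac{\log(\kappa n_s)}{\kappa n_s}.
\label{eq:rate}
\end{equation}
Take, for example, $\ell=0$, fixed $\kappa$, $n_v=2n_s$, and $R$ at most
polynomial in $n_s$. Equation~\eqref{eq:main} is then $O(\log n_s/n_s)$, even
for infinite $\Pi$, whereas $Q_R$ is at least of order $n_s^{-1/2}$.

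The constants are not tuned for small samples. In the experiments of
\citet{k2p}, $M=8$, $R=4$, $b=3$, and $n_s=n_v=80$. Part (b) does not apply
to this equal split. Under (I), part (c) gives $\Gamma_s<0.48$, while the
earlier estimate exceeds one as soon as $|\Pi|>e^{160}$. Parts (b) and (c) do
not address dependent search questions.

\section{Analysis of Tightness}

An \emph{instance} specifies the record law, the prompt space, and the rules
for the bank, feedback, and proposals. We examine the overall rate, the
requirement $n_v>n_s$, and the constant in the optimism bound.

\subsection{The Worst-Case Deficit}

\begin{theorem}[Matching lower bound]
\label{thm:lower}
There is a universal $c>0$ with the following property. Fix $M,R,b,n_s,n_v$,
$\kappa\in(0,1/2]$, any $\varepsilon_1,\dots,\varepsilon_R\ge0$,
$\ell\in[0,1]$, and $D$ with $\min\{1,\phi_0+1/n_s\}\le D\le1$. Take suprema
over instances satisfying \textup{(B)}, \textup{(I)}, \textup{(F)},
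$\E d_0\le D$, and $1-\tJ_\Pi^*\le\ell$. Then
\begin{equation}
\sup\E\Bigl[\tJ_\Pi^*-\max_{p\in\C}\tJ(p)\Bigr]\ge c\min\{1,\Phi\}.
\label{eq:gen-lower}
\end{equation}
If $n_v\ge n_s$, then also
\begin{equation}
\sup\Delta\ge c\min\left\{1,\Phi+\frac{\log(M+R)}{n_v}\right\}.
\label{eq:full-lower}
\end{equation}
\end{theorem}

For $n_v\ge2n_s$, Equations~\eqref{eq:main} and~\eqref{eq:full-lower}
determine the worst-case deficit up to universal constants.
Equation~\eqref{eq:gen-lower} shows that no rule for selecting from the
archive can avoid $\Phi$, even with exact population scores.

The instances in Appendix~\ref{app:lower} have finite prompt spaces and use
K2P's four feedback categories. One of them prescribes the order within
categories. Their proposals depend only on the parent, the current batch, the
slot number, and $\zeta$. The teacher's answers may be taken to be correct,
so the lower bounds also hold for accuracy.

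\subsection{Equal Search and Reserved Sizes}

\begin{proposition}[The threshold $n_v>n_s$ is sharp]
\label{prop:threshold}
For every $\delta\in(0,1)$, some instance satisfying \textup{(B)},
\textup{(I)}, and \textup{(F)}, with $n_v=n_s$, $K\ge2$, and $D=\E d_0$, has
\[
A_R+\frac{\log K}{n_v}\le\delta\sqrt{\frac{\log K}{2n_v}}
\qquad\text{and}\qquad
\Delta\ge(1-\delta)\sqrt{\frac{\log K}{2n_v}}.
\]
\end{proposition}

Thus no finite constants make Theorem~\ref{thm:main}(b) valid for an equal
split. There, the square-root term in part (a) is needed with its exact
constant. The proof is in Appendix~\ref{app:threshold}.

\subsection{The Cost of an Acceptance Decision}

\begin{theorem}[Asymptotic search optimism]
\label{thm:constant}
Fix $M$, $b$, and $t$. Let $\Gamma_t^{\max}(n)$ be the supremum of $\Gamma_t$
over instances satisfying \textup{(I)} and \textup{(F)} with $n_s=n$. Then
\[
\limsup_{n\to\infty}\sqrt n\,\Gamma_t^{\max}(n)
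\le\sqrt{\frac{\log M+t/\pi}{2}}.
\]
For $M=1$, the limit exists and equals $\sqrt{t/(2\pi)}$.
\end{theorem}

In the Gaussian limit, a history of score comparisons confines the sampling
noise to a convex set. Conditioning on a convex set cannot spread the noise,
so no later comparison is more useful than the best first one. For $M=1$,
trying one change on each of $t$ disjoint blocks of questions is therefore an
asymptotically optimal way to overfit. Appendix~\ref{app:constant} gives the
proof.

\section{Conclusion}

A search that makes progress with little optimism also limits overfitting on
a larger reserved set. Combined with a direct analysis of case feedback, this
determines the worst-case order of K2P's agreement deficit when $n_v\ge2n_s$,
$\kappa\le1/2$, and the initial deficit bound is above the sampling scale.
For $n_v\le n_s$ the square-root selection term can be unavoidable. Its
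worst-case size for every choice of progress parameters remains open.

\appendix
\section{Proofs of the Upper Bounds}

Throughout the appendices, $n=n_s$.

\subsection{Selection at Two Sample Sizes}
\label{app:selection}

\begin{proof}[Proof of Proposition~\ref{prop:selection}]
\textbf{Smoothing.}
Let $f(x)=\log\sum_pe^{x(p)}$. Its gradient is the probability vector
$\mu_x(p)=e^{x(p)-f(x)}$, and its second derivative in direction $h$ is
$\Var_{\mu_x}(h)$. If $x-z\in[-a,0]^K$, then
$e^{-a}\mu_z\le\mu_x\le e^a\mu_z$. Since
$\Var_\mu(h)=\min_u\sum_p\mu(p)(h(p)-u)^2$, it follows that
\begin{equation}
e^{-a}\Var_{\mu_z}(h)\le\Var_{\mu_x}(h)\le e^a\Var_{\mu_z}(h).
\label{eq:var}
\end{equation}
Put $\lambda=m/4$ and
\[
\psi_j(r)=\E f\bigl(\lambda[v+r(\bar c_j-v)]\bigr).
\]
Each $\psi_j$ is convex and differentiable.

\textbf{Removing one observation.}
We claim that if $j\ge2$, $r>0$, and $a:=\lambda r/(j-1)\le1/3$, then
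\begin{equation}
\psi_j(r)\le\psi_{j-1}\Bigl(r-\frac r{4j}\Bigr).
\label{eq:step}
\end{equation}
For $i\le j$, let $h_i=\bar c_j-c_i$, so that $\sum_ih_i=0$. The average that
omits $c_i$ is $\bar c^{(i)}=\bar c_j+h_i/(j-1)$. Put
\[
y=\lambda[v+r(\bar c_j-v)],\qquad z=y+a\bar c_j,\qquad
V=\frac1j\sum_{i\le j}\E\Var_{\mu_z}(h_i).
\]
Then $y+ah_i=\lambda[v+r(\bar c^{(i)}-v)]$. For $u\in[0,1]$,
\[
y+uah_i-z=-a\{(1-u)\bar c_j+uc_i\}\in[-a,0]^K,
\]
so Equation~\eqref{eq:var} applies along the segment from $y$ to $y+ah_i$.
Expand $f$ at $y$ and average over $i$. The linear terms cancel, leaving
\begin{equation}
\psi_{j-1}(r)-\psi_j(r)=\frac1j\sum_i\E[f(y+ah_i)-f(y)]
\ge\tfrac12a^2e^{-a}V.
\label{eq:taylor}
\end{equation}
Next,
\[
\psi_{j-1}'(r)=\frac\lambda j\sum_i
\E\langle\mu_{y+ah_i},\bar c^{(i)}-v\rangle.
\]
The vector $y+ah_i$ is independent of $c_i$, so $v$ may be replaced by $c_i$
in the $i$th inner product. Also $\bar c^{(i)}-c_i=jh_i/(j-1)$. Using
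$\sum_ih_i=0$ and then Equation~\eqref{eq:var}, we get
\[
\psi_{j-1}'(r)=\frac\lambda{j-1}\sum_i
\E\langle\mu_{y+ah_i}-\mu_y,h_i\rangle
\le\frac{\lambda j}{j-1}\,ae^aV=\frac jr\,a^2e^aV.
\]
Convexity and Equation~\eqref{eq:taylor} now give
\[
\psi_{j-1}\Bigl(r-\frac r{4j}\Bigr)
\ge\psi_{j-1}(r)-\frac r{4j}\psi_{j-1}'(r)
\ge\psi_j(r)+a^2V\Bigl(\frac{e^{-a}}2-\frac{e^a}4\Bigr).
\]
The last term is nonnegative because $e^{2/3}<2$. This proves
Equation~\eqref{eq:step}.

\textbf{Iteration.}
Set $r_m=1$ and $r_j=r_{j-1}/(1-1/(4j))$ for $j>m$. We have $r_{m+1}\le4/3$
and $r_{j+1}/r_j\le j/(j-1)$ for $j>m$. Hence $r_j/(j-1)\le4/(3m)$ for all
$j>m$, and Equation~\eqref{eq:step} applies at each $r_j$. With $\rho=r_N$,
\[
\psi_N(\rho)\le\psi_m(1),\qquad
\rho\ge\Bigl(1+\frac1{4N}\Bigr)^{N-m}\ge1+\frac{N-m}{4N}.
\]
Since $\max_px(p)\le f(x)\le\max_px(p)+\log K$, the first inequality yields
\[
\rho\,\E\bar c_N(\hat p)-(\rho-1)\E v(\hat p)
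\le\E\max_p\bar c_m(p)+\frac{4\log K}m.
\]
Finally, $\E\bar c_N(\hat p)\ge v^*$. Subtract $v^*$ from both sides and
divide by $\rho-1$.
\end{proof}

\subsection{Disclosed and Undisclosed Records}
\label{app:tests}

For $\lambda>0$, let $\Lambda(y)=\log(1+(e^\lambda-1)y)$, the log
moment-generating function of a Bernoulli variable with mean $y$. Normalizing
by this function follows \citet{catoni}.

\begin{lemma}[Sequential tests]
\label{lem:tests}
Assume \textup{(I)}. Make a bounded number of tests, each chosen from $\zeta$
and earlier test outcomes, and suppose at most $k$ records are disclosed. Let
$\mathcal H$ be the resulting history, including $\zeta$. For undisclosed
$i$, let $E_i$ be the complement of the union of the sets tested on record
$i$, and let $\alpha_i=P(E_i)$.
\begin{enumerate}
\item[(i)] Given $\mathcal H$, the undisclosed records are independent with
laws $P(\cdot\mid E_i)$. For $\theta\in(0,1)$,
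\[
\E\prod_{i\ \mathrm{undisclosed}}\alpha_i^{-\theta}\le(1-\theta)^{-k}.
\]
\item[(ii)] Every $\mathcal H$-measurable prompt $p$ satisfies
$\E\exp\{n\lambda\hJ_s(p)-n\Lambda(\tJ(p))\}\le e^{2\lambda k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each test conditions a single coordinate of a product law. The conditional
description follows by induction, and $\alpha_i>0$ almost surely. After each
test, consider
\[
L=(1-\theta)^{\#\{\text{disclosed records}\}}
\prod_{i\text{ undisclosed}}\alpha_i^{-\theta}.
\]
Suppose the next test, on record $i$, succeeds with conditional probability
$u$. Failure multiplies $L$ by $(1-u)^{-\theta}$. Success multiplies it by
$(1-\theta)\alpha_i^\theta\le1-\theta$. By concavity, the expected multiplier
is at most $(1-u)^{1-\theta}+(1-\theta)u\le1$. Thus $L$ is a supermartingale
starting at one, which proves the bound.

(ii) Take $\theta=1-e^{-\lambda}$, so that $y\Lambda'(y)\le\theta$ on $[0,1]$.
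An undisclosed record has conditional agreement probability
$y_i\le\min\{1,\tJ(p)/\alpha_i\}$. Integrating the bound on $\Lambda'$ gives
$\Lambda(y_i)\le\Lambda(\tJ(p))+\theta\log(1/\alpha_i)$; this is immediate
when $y_i\le\tJ(p)$. For a disclosed record, use
$\lambda\widetilde c(p,Z_i)-\Lambda(\tJ(p))\le\lambda$. Conditional
independence gives
\[
\E\bigl[e^{n\lambda\hJ_s(p)-n\Lambda(\tJ(p))}\mid\mathcal H\bigr]
\le e^{\lambda k}\prod_{i\text{ undisclosed}}\alpha_i^{-\theta}.
\]
Apply (i), noting that $(1-\theta)^{-k}=e^{\lambda k}$.
\end{proof}

\subsection{Proof of the Agreement Guarantee}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Generation.}
Equation~\eqref{eq:progress} and $d_t\le d_{t-1}$ give $\E d_t\le\beta_t$ by
induction. Unbiasedness gives $\tJ_\Pi^*\le\E\hJ_{\Pi,s}^*$. Every parent
lies in $\C$, and $\E\hJ_{\Pi,s}^*-\E\tJ(p_t)\le\beta_t+\Gamma_t$. Therefore
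\begin{equation}
\tJ_\Pi^*-\E\max_\C\tJ\le\E\hJ_{\Pi,s}^*-\E\max_\C\tJ\le A_R.
\label{eq:gen}
\end{equation}

\textbf{Part (a).}
Condition on construction. The maximum reserved score has expectation at
least $\max_\C\tJ$. Hence the expected value of $\max_\C\tJ-\tJ(p_S^*)$ is at
most that of $\max_\C(\hJ_v-\tJ)$. By Hoeffding's lemma, this is at most
\[
\inf_{\lambda>0}\Bigl\{\frac{\log K}\lambda+\frac\lambda{8n_v}\Bigr\}
=\sqrt{\frac{\log K}{2n_v}}.
\]
Add Equation~\eqref{eq:gen}.

\textbf{Part (b).}
Let $F(j)$ be the expected supremum over $\Pi$ of the empirical agreement on
$j$ i.i.d.\ records. An average of $j$ records is the mean of its
leave-one-out averages, so $F(j)\le F(j-1)$. Take
$m=\max\{n_s,\lfloor n_v/2\rfloor\}$. Then
\[
n_v/3\le m<n_v,\qquad \frac{n_v}{n_v-m}\le\tau,\qquad
F(m)\le F(n_s)=\E\hJ_{\Pi,s}^*.
\]
Condition on construction and apply Proposition~\ref{prop:selection} to the
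reserved agreement vectors indexed by $\C$. Since $\C\subseteq\Pi$, their
expected maximum at sample size $m$ is at most $F(m)$. Averaging over
construction gives
\[
\E\Bigl[\max_\C\tJ-\tJ(p_S^*)\Bigr]
\le4\tau\Bigl\{\E\hJ_{\Pi,s}^*-\E\max_\C\tJ+\frac{12\log K}{n_v}\Bigr\}.
\]
Equation~\eqref{eq:gen} bounds both the difference in braces and the
generation gap by $A_R$. This proves (b).

\textbf{Part (c).}
For $\sigma\in\{1,\dots,M\}\times\{0,1\}^t$, replay the first $t$ slots with
the initial winner and the acceptance decisions prescribed by $\sigma$. Call
the resulting parent $p^\sigma$. By (F), a replay accesses the search records
only through tests and discloses at most $bt$ of them. The actual $p_t$ is one
of the $p^\sigma$. Summing Lemma~\ref{lem:tests}(ii) over $\sigma$ gives
\[
\E\exp\{n\lambda\hJ_s(p_t)-n\Lambda(\tJ(p_t))\}\le M2^te^{2\lambda bt}.
\]
Put $h=\log M+t\log2$, $x=\E\hJ_s(p_t)-2bt/n$, and $y=\E\tJ(p_t)$. Jensen's
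inequality and the concavity of $\Lambda$ give $\lambda x-\Lambda(y)\le h/n$
for every $\lambda>0$. Let $w=[x-y]_+$, so that $\Gamma_t\le w+2bt/n$. If
$w>0$, the supremum over $\lambda$ is the binary relative entropy, and
\[
\frac hn\ge\operatorname{kl}(x\|y)=\int_y^x\frac{x-u}{u(1-u)}\,du
\ge\frac{w^2}{2\min\{1/4,\,1-y\}}.
\]
Thus $w\le\sqrt{h/(2n)}$, which is the stated bound on $\Gamma_t$.

Since $\E\hJ_s(p_t)\ge\tJ_\Pi^*-\beta_t$, we also have
$1-y\le\ell+\beta_t+2bt/n+w$. Consequently,
\[
w\le\sqrt{\frac{2h(1-y)}n}
\le\sqrt{\frac{2\ell h}n}+\frac hn
+\frac12\Bigl(\beta_t+\frac{2bt}n+w\Bigr).
\]
Rearranging and using $b\ge1$ gives
\[
\beta_t+\Gamma_t\le2\beta_t+2\sqrt{\frac{2\ell h}n}+\frac{2h+4bt}n
\le6(\beta_t+\phi_t).
\]
Minimizing over $t$ proves (c). Equation~\eqref{eq:main} follows from (b)
with $\tau=2$.
\end{proof}

\paragraph{The rate under geometric progress.}
For Equation~\eqref{eq:rate}, put $x=\kappa n$ and note that
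$e^{-2\kappa t}\le\beta_t\le e^{-\kappa t}$. The choice
$t=\lceil\kappa^{-1}\log x\rceil$ gives the upper bound. If
$t\le\log x/(8\kappa)$, then $\beta_t\ge x^{-1/4}\ge\sqrt{\log x/x}$, which
is at least half the right side of Equation~\eqref{eq:rate}. For larger $t$,
$\phi_t$ is at least one eighth of that right side.

\section{Proofs of Tightness}

\subsection{Lower Bounds under the Progress Condition}
\label{app:lower}

In the instances below, all cases are eligible and fit in the context. A bank
is padded to size $M$ with distinct texts that duplicate the behavior of
earlier members.

Set $\varepsilon_t=1$ for $t>R$, so that $\beta_t=\beta_R$ for $t>R$ and
$\Phi=\min_{t\ge0}(\beta_t+\phi_t)$. We may describe a run with more than $R$
slots and stop it after slot $R$. Stopping preserves
Equation~\eqref{eq:progress} and can only shrink the archive.

\paragraph{Meeting the progress condition.}
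Fix an integer $T\ge0$. With probability $1/2$, a record carries a uniform
\emph{mark} in $[0,1/2]$. A prompt is a pair $(u,a)$. Among marked records, it
disagrees exactly on those with mark below its \emph{level} $a$. On unmarked
records, its behavior depends only on its \emph{core} $u$, which ranges over a
finite set. Thus $\tJ(u,a)=\tJ(u,0)-a$.

A fair coin in $\zeta$ chooses a parity. Slots $t\le T$ of that parity are
\emph{pacing slots}. The other slots $t\le T$ are \emph{free}, and there are
at least $\lfloor T/2\rfloor$ of them. For $0\le t\le T$, set
\[
a_t=\frac{\beta_T}8+\frac12
\sum_{\substack{t<j\le T\\ j\text{ pacing}}}(\beta_{j-1}-\beta_j)\le\frac12.
\]
The bank has level $a_0$, and $q_t$ has level $a_t$ for $t\le T$. The space
$\Pi$ contains every core at level zero and at each level used by either
parity. Slots after $T+1$ repeat the parent.

\begin{lemma}[Pacing]
\label{lem:pacing}
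Suppose that:
\begin{enumerate}
\item[(i)] in a pacing slot, the proposed core agrees on every record on which
the parent's core agrees;
\item[(ii)] $q_{T+1}=(\hat u,0)$ maximizes $\hJ_s$ over $\Pi$ almost surely;
\item[(iii)] the core $u_0$ of $p_0$ satisfies
$\E[\hJ_{\Pi,s}^*-\hJ_s(u_0,0)]\le\beta_T/8$.
\end{enumerate}
Then $\E d_0\le D$, Equation~\eqref{eq:progress} holds, and
\[
\tJ_\Pi^*-\max_\C\tJ\ge\min\{\beta_T/8,\ \tJ_\Pi^*-\tJ(\hat u,0)\}.
\]
Under \textup{(i)} alone, the comparison in a free slot depends only on the
two cores.
\end{lemma}

\begin{proof}
By (i), a pacing proposal is rejected only if no search mark lies between its
level and the parent's level. By induction, no search mark lies between $a_t$
and the level of $p_t$. In a free slot $a_t=a_{t-1}$, which proves the last
claim.

We have $\E a_0=\beta_T/8+(\beta_0-\beta_T)/4$. Hence (iii) gives
$\E d_0\le\beta_0/4\le D$. In a pacing slot, $G_t$ is at least the fraction
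of search records with marks in $[a_t,a_{t-1})$. The parity is independent of
the records, so for $t\le T$,
\[
\E G_t\ge(\beta_{t-1}-\beta_t)/4.
\]
It follows that $\E d_t\le\beta_t/4$, and that
\[
\E G_t\ge(\kappa\beta_{t-1}-\varepsilon_t)/4
\ge\kappa\,\E d_{t-1}-\varepsilon_t.
\]
By (ii), $G_{T+1}=d_T$ and $d_t=0$ for $t>T$, so
Equation~\eqref{eq:progress} holds in the remaining slots. Every archived
prompt other than $q_{T+1}$ has level at least $\beta_T/8$, and therefore
population deficit at least $\beta_T/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal G$ be the supremum in Equation~\eqref{eq:gen-lower}. Below, $c$
denotes a positive universal constant that may change between occurrences.

\textbf{Overfitting through decisions.}
Let $T\ge2$, $m_0=\lfloor\log_2M\rfloor$, $m=m_0+\lfloor T/2\rfloor$, and
\[
s=\min\Bigl\{\frac{\beta_T}{16},\
\frac12\max\Bigl(\sqrt{\frac{\ell m}n},\frac mn\Bigr)\Bigr\}>0.
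\]
Among the unmarked records, form $m$ blocks of probability $w/m$ each, with
$w\le1/2$ chosen below. Every prompt agrees on the other unmarked records. A
record in block $j$ carries a sign $Y\in\{-1,1\}$ with mean $\nu$. A core
$u\in\{-1,1\}^m$ agrees on it exactly when $u_j=Y$. Let $W_j$ be the sum of
the search signs in block $j$.

The bank lists the $2^{m_0}$ cores with $u_j=-1$ for $j>m_0$, in lexicographic
order with $-1$ first. The free slots try changing $u_j$ to $1$, for
$j=m_0+1,\dots,m$ in turn. All other slots keep the parent's core. The final
core has $\hat u_j=1$ exactly when $W_j>0$. Conditions (i) and (ii) of
Lemma~\ref{lem:pacing} therefore hold. The expectation in (iii) is at most
$n^{-1}\sum_j\E[W_j]_+$, and
\begin{equation}
\tJ_\Pi^*-\tJ(\hat u,0)=\frac{w\nu}m\,\#\{j:W_j\le0\}.
\label{eq:blocks}
\end{equation}

If $s\le m/(2n)$, take $w=s$ and $\nu=1$. Then $\tJ_\Pi^*=1$, and the
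expectation in (iii) is at most $s$. Each block is empty with probability at
least $1-ns/m\ge1/2$. The deficit in Equation~\eqref{eq:blocks} is thus at
most $s$ and has mean at least $s/2$.

Otherwise $m/(2n)<s\le\frac12\sqrt{\ell m/n}$. Take
\[
w=2s^2n/m\le\ell/2,\qquad \nu=s/(4w)<1/4.
\]
Then $1-\tJ_\Pi^*\le\ell$. Since $\E W_j=nw\nu/m$ and $\Var W_j\le nw/m$, the
expectation in (iii) is at most $w\nu+\sqrt{wm/n}\le2s\le\beta_T/8$. The
relative entropy of the search sample, with respect to the law in which block
$j$ has fair signs, is at most $nw\nu^2/m=1/32$. Under fair signs,
$\Pr(W_j\le0)\ge1/2$. Pinsker's inequality gives $\Pr(W_j\le0)\ge3/8$ under
the actual law. The deficit in Equation~\eqref{eq:blocks} is at most $s/4$
and has mean at least $3s/32$.

In both cases, Lemma~\ref{lem:pacing} gives $\mathcal G\ge s/16$. Now take any
$T\ge0$ and apply this with $T+2$ in place of $T$. Then
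$m\ge(\log M+T+1)/2$. Also $\beta_{T+2}\ge\beta_T/4$, because $\kappa\le1/2$.
Hence
\begin{equation}
\mathcal G\ge c\min\Bigl\{\beta_T,\
\sqrt{\frac{\ell(\log M+T+1)}n}+\frac{\log M}n\Bigr\}.
\label{eq:low1}
\end{equation}

\textbf{Overfitting through disclosed cases.}
Let $T\ge0$ and $s=\min\{\beta_T/8,\ b(T+1)/(2n)\}$. Among the unmarked
records, designate $2n$ \emph{hard} questions, each of probability $s/(2n)$.
A core $u$ is a set of hard questions, and it disagrees exactly on the hard
questions outside $u$. Thus $\tJ_\Pi^*=1$. Hard records come first within
each feedback category.

The bank has the empty core, so the expectation in (iii) equals $s$. Each slot
$t\le T$ adds the hard questions in its batch to the parent's core, so (i)
holds. If the batch contains a hard disagreement, this proposal is accepted.
Hence every remaining hard disagreement is new, and these records head the
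next batch.

In slot $T+1$, make the same addition if the batch has fewer than $b$ hard
disagreements. Otherwise, propose the full core. Either way
$\hJ_s(\hat u,0)=1$, so (ii) holds. The second case requires at least $b(T+1)$
hard search records. By Markov's inequality it has probability at most $1/2$.
In the first case $|\hat u|\le n$, so the population deficit is at least
$s/2$. Lemma~\ref{lem:pacing} gives
\begin{equation}
\mathcal G\ge s/4\ge c\min\{\beta_T,\ b(T+1)/n\}.
\label{eq:low2}
\end{equation}

\textbf{Choosing the horizon.}
Equations~\eqref{eq:low1} and~\eqref{eq:low2} give
$\mathcal G\ge c\min\{\beta_T,\phi_{T+1}\}$ for every $T\ge0$. Let $t^*$ be
the first $t\ge0$ with $\phi_t\ge\beta_t$. If $t^*\ge1$, take $T=t^*-1$. Then
$\Phi\le2\beta_T$ and $\Phi\le2\phi_{T+1}$, so $\mathcal G\ge c\Phi$. If
$t^*=0$, then $\phi_0\ge D$, and the hypothesis on $D$ forces $D=1$. Taking
$T=0$ gives $\mathcal G\ge c$. This proves Equation~\eqref{eq:gen-lower}.

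\textbf{Reserved selection.}
Let $K=M+R\ge2$ and $n_v\ge n$. Let $\Pi$ consist of a perfect prompt
$p^\circ$ and prompts $p^{(1)},\dots,p^{(K)}$ with independent agreement
indicators. The disagreement probability is $1/(2n_v)$ for $p^{(1)}$ and
$\eta=1-K^{-1/n_v}$ for the other $p^{(j)}$. The bank is
$p^{(1)},\dots,p^{(M)}$. Slot $t$ proposes $p^\circ$ if its batch contains a
disagreement, and $p^{(M+t)}$ otherwise. Then $\E d_0\le1/(2n_v)\le D$. Also
$d_t=0$ for $t\ge1$, so Equation~\eqref{eq:progress} holds.

Consider three independent events:
\begin{itemize}
\item $p^{(1)}$ agrees on all search records, with probability at least $1/2$;
\item $p^{(1)}$ disagrees on some reserved record, with probability at least
$1-e^{-1/2}>1/3$;
\item some $p^{(j)}$ with $j\ge2$ agrees on all reserved records, with
probability $1-(1-1/K)^{K-1}\ge1/2$.
\end{itemize}
On their intersection, $\C=\{p^{(1)},\dots,p^{(K)}\}$ and the deployed prompt
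has deficit $\eta$. Thus
\[
\Delta\ge\frac\eta{12}\ge\frac1{24}\min\Bigl\{1,\frac{\log K}{n_v}\Bigr\}.
\]
The final bound is trivial when $K=1$. Since also $\sup\Delta\ge\mathcal G$,
averaging the two lower bounds proves Equation~\eqref{eq:full-lower}.
\end{proof}

\subsection{The Equal Split}
\label{app:threshold}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Let $M=1$, $R=K-1$, $n_v=n$, and $x=(1-\delta/2)\sqrt{2\log K}$. Let $\Pi$
consist of $K$ prompts with independent agreement indicators. The initial
prompt has mean $1/2+x/(2\sqrt n)$. The others have mean $1/2$ and are
proposed in a fixed order. With $D=\E d_0$ and $\varepsilon_t=\kappa D$,
Equation~\eqref{eq:progress} holds. Since $\Gamma_0=0$, we have $A_R\le D$.

Let $g_0,\dots,g_{K-1}$ be independent standard normal variables, and put
$W=\max_{j\ge1}g_j-g_0$. For fixed $K$, the central limit theorem and bounded
second moments give
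\[
2\sqrt n\,D\to\E[W-x]_+,\qquad 2\sqrt n\,\Delta\to x\Pr(W>x).
\]
As $K\to\infty$, $W/\sqrt{2\log K}\to1$ in $L^1$. After division by
$\sqrt{2\log K}$, the two limits therefore tend to $\delta/2$ and
$1-\delta/2$. Choose $K$ large and then $n$ large. The term $\log K/n$ is
negligible at this scale.
\end{proof}

\subsection{The Constant for Search Optimism}
\label{app:constant}

We use the following case of the inequality of \citet{harge}. Let $g$ be a
standard Gaussian vector, and let $X$ have the law of $g$ conditioned on a
convex set of positive probability. Then $\E f(X-\E X)\le\E f(g)$ for every
convex function $f$.

\begin{lemma}[Convex Gaussian histories]
\label{lem:gaussian}
Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_t$ be generated by
partitions of the range of $g$ into convex cells, up to null sets. Suppose the
first partition has at most $M$ cells, and each step splits each cell into at
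most two. Then
\[
\E\bigl\|\E[g\mid\mathcal F_t]\bigr\|^2\le2\log M+2t/\pi.
\]
\end{lemma}

\begin{proof}
Suppose an initial cell has probability $w$ and conditional mean $v$. Jensen's
inequality gives
\[
e^{\|v\|^2}\le w^{-1}\E e^{\langle v,g\rangle}=w^{-1}e^{\|v\|^2/2}.
\]
Thus $\|v\|^2\le2\log(1/w)$, which averages to at most $2\log M$.

Martingale increments are orthogonal, so it remains to bound each mean squared
increment by $2/\pi$. Let $X$ be $g$ conditioned on a cell. Let $B$ be one of
its two parts, with conditional probability $w\in(0,1)$, and put
$v=\E[(X-\E X)\mathbf1_B]$. The mean squared increment on this cell is
$\|v\|^2/(w(1-w))$. Choose $x$ with $\Pr(g_1>x)=w$. For every unit vector $e$,
Harg\'e's inequality gives
\[
\langle e,v\rangle\le\E[\langle e,X-\E X\rangle-x]_++xw
\le\E[g_1-x]_++xw=\frac{e^{-x^2/2}}{\sqrt{2\pi}}.
\]
The square $[-|x|,|x|]^2$ lies in the disc of radius $\sqrt2|x|$. Comparing
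their Gaussian measures gives $(1-2w)^2\le1-e^{-x^2}$, that is,
$e^{-x^2}\le4w(1-w)$. Hence $\|v\|^2\le(2/\pi)w(1-w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
\textbf{Removing the feedback.}
Run the $M2^t$ replays of Appendix~\ref{app:main} one after another. A test on
an already disclosed record is answered from the history. At most $k=M2^tbt$
records are disclosed. The combined history $\mathcal H$ determines the bank
and the proposal after every decision history. These form a list of $d=M2^t$
prompts, counted with repetition.

By Lemma~\ref{lem:tests}(i), the records' agreement vectors
$c_1,\dots,c_n\in\{0,1\}^d$ for this list are independent given $\mathcal H$.
Every listed prompt satisfies
\[
\bigl|\E[n\hJ_s(p)\mid\mathcal H]-n\tJ(p)\bigr|
\le k+\sum_{i\text{ undisclosed}}(1-\alpha_i).
\]
The same lemma with $\theta=1/2$, together with Jensen's inequality and
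$1-\alpha\le\log(1/\alpha)$, bounds the mean of the right side by $3k$. This
does not depend on $n$.

It therefore suffices to prove, uniformly over independent random vectors
$c_i\in\{0,1\}^d$, that
\begin{equation}
\E X(\hat p)\le\sqrt{(\log M+t/\pi)/2}+o(1),\qquad
X=n^{-1/2}\sum_i(c_i-\E c_i).
\label{eq:limit}
\end{equation}
Here $\hat p$ is the list position of the final parent. It is a fixed function
of the signs of the differences $\sum_i\{c_i(p)-c_i(q)\}$.

\textbf{Passing to a Gaussian limit.}
Suppose Equation~\eqref{eq:limit} fails along a sequence. Pass to a
subsequence on which the covariance of $X$ converges and each
$n^{-1/2}\sum_i\E\{c_i(p)-c_i(q)\}$ converges in $[-\infty,\infty]$. By the
Lindeberg theorem, $X$ converges in law to $(\langle v_p,g\rangle)_p$, for
some vectors with $\|v_p\|\le1/2$.

Call a pair $p,q$ \emph{degenerate} if $v_p=v_q$. Let $\eta_i$ list the
differences $c_i(p)-c_i(q)$ over degenerate pairs, and let $O$ be the sign
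vector of $\sum_i\eta_i$. We show that $O$ is asymptotically independent of
$X$. Let $e_i$ be the probability that $\eta_i$ differs from a most likely
value. Since $\eta_i$ is integer valued, comparison with an independent copy
gives $e_i\le2\E\|\eta_i-\E\eta_i\|^2$. Degeneracy then implies
$\sum_ie_i=o(n)$.

Put $c_i'=c_i$ when $\eta_i$ takes that most likely value. Otherwise, draw
$c_i'$ afresh from the law of $c_i$ conditioned on that value. The family
$(c_i')$ is independent of $(\eta_i)$. Its centered normalized sum $X'$
satisfies
\[
\E\|X-X'\|^2\le\frac dn\sum_ie_i\to0.
\]
Along a further subsequence, $(X,O)$ therefore converges in law, and the limit
$O_\infty$ may be taken independent of $g$.

For a nondegenerate pair, a tie has probability zero in the limit. Hence all
comparison signs, and so $\hat p$, converge jointly with $X$. Bounded second
moments give $\E X(\hat p)\to\E\langle v_{\hat p},g\rangle$. Given $O_\infty$,
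each limiting comparison is either constant or a half-space condition on $g$.
The initial winner and the successive decisions thus generate partitions as in
Lemma~\ref{lem:gaussian}. Applying that lemma conditionally on $O_\infty$,
\[
\E\langle v_{\hat p},g\rangle
\le\tfrac12\,\E\bigl\|\E[g\mid\mathcal F_t,O_\infty]\bigr\|
\le\tfrac12\sqrt{2\log M+2t/\pi}.
\]
This contradicts the assumed failure of Equation~\eqref{eq:limit}.

\textbf{Attainment.}
Let $M=1$ and $t\ge1$; the case $t=0$ is trivial. Divide all records into $t$
equally likely blocks with fair signs. A prompt guesses one sign per block, so
every prompt has population agreement $1/2$. Slot $j$ tries reversing the
guess on block $j$. If $W_j$ is the sum of the search signs in that block,
then $\hJ_s(p_t)=1/2+\sum_j|W_j|/(2n)$. Since
$\E|W_j|\sim\sqrt{2n/(\pi t)}$, we obtain
$\sqrt n\,\Gamma_t\to\sqrt{t/(2\pi)}$.
\end{proof}

\end{document}
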